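# Adaptive Submodular Meta-Learning from Few Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive submodular meta-learning, $l$ out of $n$ items are fixed on the basis of training tasks, and $r=k-l$ further items are chosen adaptively once a new task arrives. Earlier guarantees concern performance on the training tasks. We determine how many training tasks are needed to perform well on new ones. For monotone tasks with utilities in $[0,1]$, an efficient learner attains $(1-1/\mathrm e)\mathrm{OPT}-\varepsilon$ from $O(l\log n/(r\varepsilon^2))$ tasks whenever $r\ge4/\varepsilon$. Thus logarithmically many tasks suffice when a constant fraction of the solution is personalized. For large $r$, $l\ge2r$ and $n\ge k^6$, we prove that this bound is optimal up to an absolute constant. We also prove that every larger ratio requires $\Omega(l\log n)$ tasks, even with unlimited computation. For non-monotone tasks and $r=o(k)$, the corresponding threshold is $1/4$.

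## 1. Introduction

Meta-learning uses past tasks to prepare for future ones, often by learning an initialization that is cheap to adapt (Finn et al. 2017). In the discrete version of Adibi et al. (2020), the initialization is a set of $l$ items, to which each new task adds $r=k-l$ items of its own. Tang and Yuan (2020) allow items to have random states that are revealed upon selection. In viral marketing, for example, a firm keeps $l$ seed users for all products and recruits $r$ more as each campaign unfolds. Tang and Yuan prove approximation ratios of $1/2$ for monotone tasks and $1/32$ for non-monotone tasks.

Both papers aim at performance on an unseen task, but their theorems concern the average over the training tasks. The two objectives agree only if there are enough training tasks. Counting the possible initial sets shows that about

$$d=l\ln(\mathrm en/l)$$

tasks are enough. This exceeds the size of the initial set, and a firm seldom has more past campaigns than seed users.

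We show that personalization divides this requirement by $r$. If an item has marginal utility above $1/r$ for a task, the test-time policy can collect that utility itself. The learner may therefore clip all marginal utilities at $1/r$, and clipped quantities are easier to learn. We also show that the saving disappears beyond a specific approximation ratio. We make three contributions.

- For monotone tasks, we give an efficient learner whose expected utility on a new task, after $m$ training tasks, is at least $(1-1/\mathrm e)\mathrm{OPT}-2\sqrt{d/(rm)}-2/r$ (Theorem 1). At test time it performs only $r$ greedy steps.

- For non-monotone tasks, we attain ratio $1/4$ from $O(d/(r\varepsilon^2))$ tasks and ratio $1/\mathrm e$ from $O((l+d/r)/\varepsilon^2)$ tasks. The additive error is $\varepsilon$, provided that $l$ and $r$ are large in terms of $\varepsilon$ (Theorem 2).

- We prove matching lower bounds against learners with unlimited computation that see each training task in full (Theorems 3–5). In particular, $1-1/\mathrm e$ is a statistical threshold for this problem. For $l=0.8k$, reaching it takes $\Theta(\varepsilon^{-2}\log n)$ tasks, and exceeding it takes $\Theta(k\log n)$.

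Table 1 summarizes the results. One range of ratios for non-monotone tasks is left open.

| Ratio $\alpha$ | Monotone tasks | General tasks |
|---|---|---|
| $(0,\ 1/4]$ | $\Theta(d/r)$ | $\Theta(d/r)$ |
| $(1/4,\ 1/\mathrm e]$ | $\Theta(d/r)$ | $\Theta(l+d/r)$ |
| $(1/\mathrm e,\ 1-1/\mathrm e]$ | $\Theta(d/r)$ | between $\Omega(l+d/r)$ and $O(d)$ |
| $(1-1/\mathrm e,\ 1]$ | $\Theta(d)$ | $\Theta(d)$ |

*Table 1. Training tasks needed for a small fixed additive error, when $r$ and $l/r$ are large and $n\ge k^6$.*

## 2. Related Work

The closest works are those of Tang and Yuan (2020) and Adibi et al. (2020). The latter obtain ratios $0.53$ and $1-1/\mathrm e-o(1)$ on deterministic training tasks, and we borrow their idea of interleaving shared and task-specific selections. Adaptive submodularity is due to Golovin and Krause (2011). Our non-monotone policy builds on random greedy (Buchbinder et al. 2014) and its adaptive analyses (Gotovos et al. 2015, Tang 2021).

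Without personalization, the problem is stochastic submodular maximization, where $O(l\log n/\varepsilon^2)$ samples suffice by uniform convergence (see Karimi et al. 2017). Running one online learner per position is the method of Streeter and Golovin (2008). Harvey et al. (2020) use first-order regret bounds to obtain approximate regret $O(\sqrt{lm\log(n/l)})$ over $m$ rounds. Hassani et al. (2017) obtain ratio $1/2$ by mirror ascent, with a sample bound that improves when marginal utilities are small. We make no such assumption, because the test-time budget takes its place.

Hiding one good set in a submodular function is the classical way to prove query lower bounds (Nemhauser and Wolsey 1978, Vondrák 2013). It fails against a learner that sees whole functions, so we plant exponentially many good sets at once. Balcan and Harvey (2018) plant many nearly disjoint sets of unusually *low* value, whereas we need unusually *high* values. Using a random part of a code as decoys recalls Feldman's (2016) construction in convex optimization. The lower bounds of Balkanski et al. (2017) concern a weaker learner, which sees only the values of one function on random sets.

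## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The indicator vector of a set $S$ is $\mathbf 1_S$. Throughout, $l,r\ge1$ and $k=l+r\le n$.

### 3.1. Items and States

The ground set $E$ has $n$ items. A realization $\phi$ assigns to each item a state from a finite set. The random realization $\Phi$ has a known prior $p$. A partial realization $\psi$ records the states of the items in $\mathrm{dom}(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$. We consider only partial realizations of positive probability.

### 3.2. Tasks, Adaptive Submodularity and Monotonicity

Task $i$ has a utility function $f^i(A,\phi)\in[0,1]$, defined for $A\subseteq E$. Let

$$F_i(\psi)=\mathbb E[f^i(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi],$$

$$\Delta_i(e\mid\psi)=\mathbb E[f^i(\mathrm{dom}(\psi)\cup\{e\},\Phi)\mid\Phi\sim\psi]-F_i(\psi).$$

Every task is *adaptive submodular*: $\Delta_i(e\mid\psi)\ge\Delta_i(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. A task is *monotone* if all $\Delta_i(e\mid\psi)$ are nonnegative. We drop the index $i$ when the task is clear.

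### 3.3. Policies

A feasible policy fixes an initial set $S$ with $|S|\le l$. It then sees the task and the states of $S$, and selects at most $r$ more items, observing each state in turn. Let $f_\theta(\pi)$ be the expected utility of $\pi$ when the task is drawn from a distribution $\theta$, independently of $\Phi$.

Fix an optimal feasible policy $\pi^o$, with initial set $S^o$ and value $\mathrm{OPT}=f_\theta(\pi^o)$. Let $E^o$ be the random set that it selects, and put

$$\Gamma(\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup E^o,\Phi)\mid\Phi\sim\psi]-F(\psi).$$

Note that $\Gamma(\psi)\le1$. We often use the following fact. If several policies have together observed $\psi$, then conditionally on their coins and observations, $\Phi$ has law $p(\cdot\mid\psi)$. It has two standard consequences.

**Lemma 1.** *Fix a task and $\psi$. Let $x_e=\Delta(e\mid\psi)$ and $P_e=\Pr[e\in E^o\mid\Phi\sim\psi]$. Then $\Gamma(\psi)\le\sum_eP_ex_e$ and $\sum_ex_e^-\le F(\psi)$.*

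*Proof:* Condition on $\Phi\sim\psi$ and run $\pi^o$. If it selects a new item $e\notin\mathrm{dom}(\psi)$ after observing $\psi'$, that item contributes $\Delta(e\mid\psi\cup\psi')\le x_e$ in expectation. Summing gives the first claim.

For the second claim, add all items with $x_e<0$ to $\mathrm{dom}(\psi)$ one at a time. The resulting expected utility is at most $F(\psi)-\sum_ex_e^-$, and it is nonnegative. $\square$

### 3.4. Problem Statement

A *learner* receives $p$ and $m$ independent tasks drawn from an unknown $\theta$, and outputs a feasible policy $\pi$. It is *$(\alpha,\varepsilon)$-accurate* if

$$\mathbb E f_\theta(\pi)\ge\alpha\,\mathrm{OPT}-\varepsilon\qquad\text{for all }p\text{ and }\theta.$$

The expectation is over the training tasks and the learner's coins. Let $m_{\rm gen}(\alpha,\varepsilon)$ be the least $m$ for which such a learner exists. Define $m_{\rm mon}(\alpha,\varepsilon)$ in the same way for monotone tasks. These definitions place no limit on computation. The learners of Sections 4 and 5 need only evaluate $\Delta_i$ and sample from $p$.

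**Remark 1.** There are at most $\exp(d)$ initial sets. Choose the one whose optimal completions have the largest average utility on the training tasks, and complete it optimally at test time. Hoeffding's maximal inequality gives expected utility at least $\mathrm{OPT}-\sqrt{d/(2m)}$. Hence $m_{\rm gen}(1,\varepsilon)=O(d/\varepsilon^2)$.

## 4. Clipped Greedy Policy for Monotone Case

Place $l$ *shared steps* at times $0,\frac1l,\dots,\frac{l-1}l$ and $r$ *personal steps* at times $0,\frac1r,\dots,\frac{r-1}r$, breaking ties in a fixed way. A *run* of a list of items $(s_1,\dots,s_l)$ on a task starts with $\psi=\emptyset$ and takes the steps in order. The $j$th shared step adds $s_j$ and its state to $\psi$. A personal step adds an item maximizing $\Delta(e\mid\psi)$, together with its state.

- **Initialization Phase.** Algorithm 1 learns a list. Its items form the initial set.

- **Execution Phase.** The policy $\pi^c$ selects the whole initial set at once and then performs the run on the new task. The state of $s_j$ enters $\psi$ only when the run adds $s_j$. At most $r$ further items are selected, so $\pi^c$ is feasible.

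> **Algorithm 1** (parameter $0<\eta\le1$)
>
> 1. Let $q_1,\dots,q_l$ be uniform distributions on $E$.
> 2. For each training task $i=1,\dots,m$:
>    - Draw $s_j\sim q_j$ for $j\in[l]$ and $\Phi\sim p$, all independently.
>    - Simulate the run on task $i$. Let $\psi_j$ be the partial realization just before shared step $j$.
>    - For all $j$ and $e$, multiply $q_j(e)$ by $\exp\big(\eta\min\{1,\,r\Delta_i(e\mid\psi_j)\}\big)$. Renormalize each $q_j$.
> 3. Output the list drawn in a uniformly random iteration $I\in[m]$.

Training uses $O(kn)$ marginal evaluations per task, and execution uses $O(rn)$.

The list drawn in iteration $i$ is independent of task $i$. Hence the simulated run of iteration $I$ has the same distribution as the run of $\pi^c$ on a new task. All expectations below refer to this run. By monotonicity we may assume $|S^o|=l$. Define

$$a(\psi)=\sum_{e\in S^o}\min\{\Delta(e\mid\psi),1/r\},\qquad b(\psi)=\min\{1,\ r\max_e\Delta(e\mid\psi)\}.$$

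Both quantities are nonincreasing along a run, and they satisfy $0\le a\le l/r$ and $0\le b\le1$. Two lemmas lead to the guarantee. The first says that clipping preserves the usual greedy inequality.

**Lemma 2.** $\Gamma(\psi)\le a(\psi)+b(\psi)$.

*Proof:* If some marginal utility is at least $1/r$, then $b(\psi)=1\ge\Gamma(\psi)$. Otherwise nothing is clipped, and the claim follows from Lemma 1 and $\sum_{e\notin S^o}P_e\le r$. $\square$

**Lemma 3.** *Let $g_j$ be the expected gain of shared step $j$. Then $\mathbb E\,a(\psi_j)\le(1+\eta)\,l\,g_j+d/(\eta rm)$.*

*Proof:* Let $q^i$ be the distribution $q_j$ at the start of iteration $i$, and let $z^i(e)=\min\{1,r\Delta_i(e\mid\psi_j)\}$ in that iteration. Put $W=\frac1n\sum_e\exp(\eta\sum_iz^i(e))$. Then

$$\ln\frac ln+\frac\eta l\sum_i\sum_{e\in S^o}z^i(e)\ \le\ \ln W\ \le\ \eta(1+\eta)\sum_i\langle q^i,z^i\rangle .$$

The left inequality keeps only the terms in $S^o$ and applies Jensen's inequality. The right one uses $W=\prod_i\langle q^i,\exp(\eta z^i)\rangle$ and $\exp(\eta z)\le1+\eta(1+\eta)z$ for $z\in[0,1]$.

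Given the earlier iterations, $s_j$ is drawn from $q^i$ independently of task $i$, $\Phi$ and $\psi_j$. Thus $\mathbb E\langle q^I,z^I\rangle\le rg_j$. Multiply the display by $l/(\eta rm)$ and take expectations. $\square$

**Theorem 1.** *For monotone tasks and $\eta=\min\{1,\sqrt{d/(rm)}\}$,*

$$\mathbb Ef_\theta(\pi^c)\ \ge\ \Big(1-\frac1{\mathrm e}\Big)\mathrm{OPT}-2\sqrt{\frac d{rm}}-\frac2r .$$

*In particular, $m_{\rm mon}(1-1/\mathrm e,\varepsilon)\le\lceil16d/(r\varepsilon^2)\rceil$ when $r\ge4/\varepsilon$.*

*Proof:* We may assume $d\le rm$, since otherwise the bound is negative. Let $\psi(t)$ be the partial realization after all steps with time at most $t$, and let $v(t)=\mathbb EF(\psi(t))$. By monotonicity, adding the items of a run to those of $\pi^o$ cannot lower the expected utility. Lemma 2 therefore gives

$$\mathrm{OPT}\le v(t)+\mathbb E\,a(\psi(t))+\mathbb E\,b(\psi(t)).\tag{1}$$

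Consider a shared step with time $t_0$ and expected gain $g$. For $t\in[t_0,t_0+1/l)$ we have $\mathrm e^t\le\mathrm e^{t_0}+\mathrm e^t/l$. By Lemma 3 and $a\le l/r$,

$$\mathrm e^t\,\mathbb E\,a(\psi(t))\le(1+\eta)\,l\,\mathrm e^{t_0}g+\mathrm e^t\Big(\frac d{\eta rm}+\frac1r\Big).$$

For a personal step with time $t_0$ and expected gain $g$, and for $t\in[t_0,t_0+1/r)$, the greedy rule and $b\le1$ similarly give

$$\mathrm e^t\,\mathbb E\,b(\psi(t))\le r\,\mathrm e^{t_0}g+\mathrm e^t/r .$$

Multiply (1) by $\mathrm e^t$ and integrate over $[0,1)$:

$$(\mathrm e-1)\Big(\mathrm{OPT}-\frac d{\eta rm}-\frac2r\Big)\le(1+\eta)\Big(\int_0^1\mathrm e^tv(t)\,dt+\sum_{\rm steps}\mathrm e^{t_0}g\Big).$$

Each step contributes $(\mathrm e-\mathrm e^{t_0})g$ to the integral, and the empty set contributes $\mathrm e-1$ times its expected utility. So the last bracket is at most $\mathrm e\,v(1)$. Since $v(1)=\mathbb Ef_\theta(\pi^c)\le1$, we obtain

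$$v(1)\ge(1-1/\mathrm e)\mathrm{OPT}-\eta-\frac d{\eta rm}-\frac2r.\qquad\square$$

## 5. Clipped Randomized Greedy Policy for Non-Monotone Case

An item can now be harmful, so no step may select any single item with high probability. The learner must also decide whether to learn from negative marginal utilities. A switch $\chi\in\{0,1\}$ records this decision.

Fix $\varepsilon\in(0,1/4]$. Let $T=\lfloor k\ln2\rfloor$ if $\chi=0$, and $T=\lfloor(1-\varepsilon)k\rfloor$ if $\chi=1$. Let $U=\{u\in[0,1]^E:\sum_eu_e\le l\}$.

A *plan* consists of vectors $u_1,\dots,u_T\in U$ and independently drawn symbols $s_1,\dots,s_T$. The symbol $s_t$ is item $e$ with probability $u_t(e)/k$, a star with probability $r/k$, and blank otherwise.

A *run* of the plan starts with $\psi=\emptyset$. At step $t$, write $u=u_t$ and $x_e=\Delta(e\mid\psi)$, and let

$$\tau=\min\Big\{\tau'\ge0:\sum_{e:\,x_e>\tau'}(1-u_e)\le r\Big\}.$$

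Set $w_e=1-u_e$ if $x_e>\tau$, and $w_e=0$ otherwise. If $\tau>0$, raise the entries with $x_e=\tau$, keeping $w_e\le1-u_e$, until $\sum_ew_e=r$. This is possible because $\tau$ is minimal.

If $s_t$ is an item, the run adds it to $\psi$. If $s_t$ is a star, the run adds at most one item, choosing $e$ with probability $w_e/r$. Overall, $e$ is chosen with probability $(u_e+w_e)/k\le1/k$.

Let $z_e=\min\{x_e^+,\tau\}$. The *feedback* of the step is

$$y=\begin{cases}z-\chi x^-&\text{if }\langle x,u+w\rangle<1,\\0&\text{otherwise.}\end{cases}$$

The learner performs mirror ascent with the Bregman divergence

$$D(u',u)=\frac1{\varepsilon r}\sum_e\Big(u'_e\ln\frac{u'_e}{u_e}-u'_e+u_e\Big)+\frac\chi{2\varepsilon}\|u'-u\|_2^2 .$$

> **Algorithm 2**
>
> 1. Set $u_t=(l/n)\mathbf 1_E$ for all $t\in[T]$.
> 2. For each training task $i=1,\dots,m$:
>    - Draw the symbols and $\Phi\sim p$, and simulate the run on task $i$.
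>    - With $y_t$ the feedback of step $t$, replace each $u_t$ by the maximizer of $\langle y_t,u\rangle-D(u,u_t)$ over $u\in U$.
> 3. Output the plan used in a uniformly random iteration $I\in[m]$.

- **Initialization Phase.** Run Algorithm 2. Each update is a separable convex program with one coupling constraint. The plan *overflows* if it has more than $l$ item symbols or more than $r$ stars. In that case the policy $\pi^\chi$ selects nothing. Otherwise the item symbols form its initial set.

- **Execution Phase.** If there is no overflow, $\pi^\chi$ selects the initial set and then performs the run, as in Section 4.

We again analyze the run of iteration $I$, and account for overflow at the end. Three lemmas are needed.

**Lemma 4.** *At every step,*

$$\Gamma(\psi)\le\langle x,u+w\rangle+\langle y,\mathbf 1_{S^o}-u\rangle+(1-\chi)F(\psi).$$

*Moreover, $y_e\le2/r$ for all $e$, $\ \sum_eu_e(y_e^+)^2\le1/r$, and $\sum_e(y_e^-)^2\le\chi$.*

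*Proof:* If $\langle x,u+w\rangle\ge1$, all claims are immediate. Assume otherwise. By construction, $\langle x,w\rangle=r\tau+\sum_e(1-u_e)(x_e-\tau)^+$. Since $x_e=(x_e-\tau)^++z_e-x_e^-$, it follows that

$$\langle x,u+w\rangle=r\tau+\sum_e(x_e-\tau)^++\langle z-x^-,u\rangle.\tag{2}$$

In Lemma 1 we have $P_e=1$ on $S^o$ and $\sum_{e\notin S^o}P_e\le r$. The same decomposition of $x_e$, together with $z_e-x_e^-\le\tau$, gives

$$\Gamma(\psi)\le r\tau+\sum_e(x_e-\tau)^++\langle z-x^-,\mathbf 1_{S^o}\rangle .$$

Subtract (2) and use $\langle x^-,u-\mathbf 1_{S^o}\rangle\le\sum_ex_e^-\le F(\psi)$. This proves the first claim.

Equation (2) also gives $r\tau+\langle z,u\rangle\le1+\langle x^-,u\rangle\le2$. Hence $\tau\le2/r$, and $\sum_eu_ez_e^2\le\tau\langle z,u\rangle\le1/r$ by the AM–GM inequality. The remaining claims follow from $y^+=z$, $y^-=\chi x^-$ and $\sum_ex_e^-\le1$. $\square$

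**Lemma 5.** *If $m\ge(d/r+\chi l)/\varepsilon^2$, then $\mathbb E\langle y_t,\mathbf 1_{S^o}-u_t\rangle\le5\varepsilon/2$ for every $t$.*

*Proof:* Suppose an iteration updates $u$ to $u'$ with feedback $y$. The entropy term keeps all coordinates positive. First-order optimality of $u'$ gives

$$\langle y,\mathbf 1_{S^o}-u\rangle\le D(\mathbf 1_{S^o},u)-D(\mathbf 1_{S^o},u')+\big[\langle y,u'-u\rangle-D(u',u)\big].$$

We bound the bracket one coordinate at a time. If $y_e\ge0$, keep only the entropy term and maximize over $u'_e$. Since $\varepsilon ry_e\le1$, the result is

$$\frac{u_e\big(\exp(\varepsilon ry_e)-1-\varepsilon ry_e\big)}{\varepsilon r}\le\varepsilon r\,u_ey_e^2 .$$

If $y_e<0$, then $\chi=1$, and keeping only the quadratic term gives at most $\varepsilon y_e^2/2$. By Lemma 4, the bracket is at most $3\varepsilon/2$.

Initially, $D(\mathbf 1_{S^o},u)\le(d/r+\chi l)/\varepsilon$. Sum over the iterations and divide by $m$. $\square$

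**Lemma 6.** *If $\psi_t$ is the partial realization after $t$ steps, then $\mathbb E[F(\psi_t)+\Gamma(\psi_t)]\ge(1-1/k)^t\,\mathrm{OPT}$.*

*Proof:* The left side is the expected utility of $\mathrm{dom}(\psi_t)\cup E^o$, which equals $\mathrm{OPT}$ for $t=0$. Condition on the task, the vectors of the plan, the first $t-1$ steps and the whole execution of $\pi^o$. Let $\psi'$ be the union of the observations. Step $t$ chooses each item with probability at most $1/k$. By Lemma 1, its expected gain on top of $\psi'$ is at least $-F(\psi')/k$. The claim follows by induction. $\square$

**Theorem 2.** *Let $\min\{l,r\}\ge2\varepsilon^{-2}\ln(1/\varepsilon)$.*

*(i) If $m\ge d/(r\varepsilon^2)$, then $\mathbb Ef_\theta(\pi^0)\ge\mathrm{OPT}/4-6\varepsilon$.*

*(ii) If $m\ge(l+d/r)/\varepsilon^2$, then $\mathbb Ef_\theta(\pi^1)\ge\mathrm{OPT}/\mathrm e-6\varepsilon$.*

*Proof:* Let $v_t=\mathbb EF(\psi_t)$ and $\rho=1-1/k$. The expected gain of a step is $\mathbb E\langle x,u+w\rangle/k$. Lemmas 4–6 therefore give

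$$k(v_t-v_{t-1})\ge\rho^{t-1}\mathrm{OPT}-(2-\chi)v_{t-1}-5\varepsilon/2 .$$

By induction, $v_T\ge c_\chi\mathrm{OPT}-5\varepsilon/2$, where

$$c_0=\rho^T-(1-2/k)^T,\qquad c_1=(T/k)\rho^{T-1}.$$

For $\chi=0$ we have $|\rho^T-1/2|\le1/k$, so $c_0\ge\rho^T-\rho^{2T}\ge1/4-\varepsilon$. For $\chi=1$ we have $c_1\ge(1-\varepsilon-1/k)/\mathrm e\ge1/\mathrm e-\varepsilon$.

In both cases $T\le(1-\varepsilon)k$. Given the vectors, the symbols are independent, with at most $(1-\varepsilon)l$ items and $(1-\varepsilon)r$ stars in expectation. By the Chernoff bound, overflow has probability at most $\exp(-\varepsilon^2l/2)+\exp(-\varepsilon^2r/2)\le2\varepsilon$. Utilities lie in $[0,1]$, so overflow costs at most $2\varepsilon$. $\square$

## 6. Lower Bounds on the Number of Training Tasks

In our main construction, each task has exponentially many good solutions. One is good for all tasks, and the others are decoys that change from task to task. A learner that has not identified the common solution obtains only about $1-1/\mathrm e$. A second layer of noise makes even this value costly to reach.

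We begin with two tools. Notation local to Sections 4 and 5 is not carried over.

### 6.1. Planting Many Good Sets

Fix $\delta\le1/30$ with $1/\delta$ a positive integer. Let $t$ and $s$ be positive integers, and suppose that

$$K=8/\delta^2,\qquad N=t/\delta,\qquad L=2N/\delta=Kt/4,\qquad s\le\frac{\delta^2t}{2K^4}.$$

Call a set $X$ *close* to a set $C$ if $|X\cap C|>t/2$. Put

$$\gamma(x)=1-(1-1/N)^x+2\delta x/N .$$

**Lemma 7.** *Let $\mathcal J$ be any family of subsets of a finite set $V$ whose pairwise intersections have size at most $s$. Every set of size at most $L$ is close to fewer than $K$ members of $\mathcal J$. Moreover, there is a monotone submodular function $g_{\mathcal J}:2^V\to[0,1]$ such that:*

*(a) all marginal values are at most $(1+2\delta)/N$;*

*(b) $g_{\mathcal J}(X)\ge\min\{1,|X\cap C|/N\}-\delta$ for every $C\in\mathcal J$;*

*(c) $g_{\mathcal J}(X)\le\gamma(|X|)$ if $X$ is close to no member of $\mathcal J$.*

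*Proof:* By inclusion–exclusion, a set close to $K$ members has more than $Kt/2-K^2s/2\ge L$ elements. This proves the first claim.

For a set function $h$ and distinct $e,e'\notin X$, write

$$\partial^2h=h(X\cup\{e,e'\})-h(X\cup\{e\})-h(X\cup\{e'\})+h(X).$$

*Step 1: a nearly supermodular product.* Let $N_j=N$ for $j\le t$, let $N_j=N+t-j$ for $t\le j\le N$, and let $N_j=t$ for $j\ge N$. Put $\lambda_j=1-1/N_j$, $\rho=\lambda_0$ and $\mu_j=\lambda_j/\rho\in(0,1]$. Define the nonincreasing function

$$G(X)=\rho^{|X|}\prod_{C\in\mathcal J}\ \prod_{0\le j<|X\cap C|}\mu_j .$$

Fix $X,e,e'$. Let $\mathcal I$ consist of the members $C$ that contain both $e$ and $e'$ and satisfy $|X\cap C|\ge t$. Any other member containing both elements contributes only factors equal to $1$. Set

$$\nu=\prod_{C\in\mathcal I}\mu_{|X\cap C|},\qquad\nu'=\prod_{C\in\mathcal I}\mu_{|X\cap C|+1}\le\nu .$$

Let $\omega,\omega'\in(0,1]$ be the new factors contributed by members containing only $e$ and only $e'$, respectively. Then

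$$\frac{\partial^2G}{G(X)}=(1-\rho\nu\omega)(1-\rho\nu\omega')-\rho^2\nu(\nu-\nu')\omega\omega'\ \ge\ (1-\rho\nu)^2-\rho^2\nu(\nu-\nu').$$

The right side is nonnegative if $\mathcal I=\emptyset$. If $\mathcal I=\{C\}$ and $j=|X\cap C|$, it equals

$$1-2\lambda_j+\lambda_j\lambda_{j+1}=\frac{N_{j+1}-N_j+1}{N_jN_{j+1}}\ge0 .$$

In general, $\lambda_j-\lambda_{j+1}\le1/t^2$ implies $\rho(\nu-\nu')\le|\mathcal I|/t^2$, and hence $\partial^2G\ge-|\mathcal I|/t^2$. Combining the cases,

$$\partial^2G\ge-|\mathcal I|(|\mathcal I|-1)/t^2.\tag{3}$$

*Step 2: a small correction.* Let $\kappa_C(X)=(2|X\cap C|/t-1)^+$. Summing over ordered pairs of distinct members of $\mathcal J$, define

$$R(X)=\frac1{t^2}\sum_{C\ne C'}\kappa_C(X)\,\kappa_{C'}(X)\binom{|X\cap C\cap C'|}2 .$$

Every factor is nonnegative, nondecreasing and supermodular. For two such functions, expanding the product gives $\partial^2(h_1h_2)\ge h_1(X)\partial^2h_2+h_2(X)\partial^2h_1$. So every summand is supermodular, and a summand with $C,C'\in\mathcal I$ has second difference at least $1$. By (3), $G+R$ is supermodular.

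On a set of size at most $L$, fewer than $K^2$ summands are nonzero and each $\kappa_C$ is at most $K$. One element raises $\kappa_C$ by at most $2/t$. It raises the binomial coefficient, which never exceeds $s^2/2$, by at most $s$. Within sets of size at most $L$, the marginal values of $R$ are therefore at most

$$\frac{K^2}{t^2}\Big(K^2s+\frac{2Ks^2}t\Big)\le\frac{2K^4s}{t^2}\le\frac\delta N .$$

*Step 3: truncation.* The function $g_0(X)=1-G(X)-R(X)+2\delta|X|/N$ is submodular. On sets of size at most $L$, it is monotone and at least $1-G(X)+\delta|X|/N$. In particular, it is at least $1$ when $L/2\le|X|\le L$.

Define $g_{\mathcal J}=\min\{1,g_0\}$ on sets of size at most $L$, and $g_{\mathcal J}=1$ on larger sets. This function is monotone. If $|X|\ge L/2$, all four values in $\partial^2g_{\mathcal J}$ equal $1$. If $|X|<L/2$, all four sets have size at most $L$, and truncating a monotone submodular function preserves submodularity. Thus $g_{\mathcal J}$ is submodular.

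Property (a) follows by evaluating singletons. For (c), note that $G(X)=\rho^{|X|}$ when $X$ is close to no member, and that $\gamma(x)\ge1$ for $x>L$. For (b), let $j=\min\{|X\cap C|,N\}$. The claim is trivial if $j\le t$. Otherwise

$$G(X)\le\lambda_t\cdots\lambda_{j-1}=\frac{N+t-j}N=1-\frac jN+\delta,$$

and $g_{\mathcal J}\ge1-G$. $\square$

The second tool limits how well a learner can guess a hidden parameter.

**Lemma 8.** *Let $\xi$ be uniform on a finite set $\Xi$. Suppose there is a distribution $\theta_0$ such that, for every value of $\xi$, the likelihood ratio of $\theta_\xi$ to $\theta_0$ has second moment at most $1+\sigma$ under $\theta_0$. Suppose an algorithm sees $m$ independent samples from $\theta_\xi$ and outputs $W:\Xi\to\mathbb R_{\ge0}$ with $\|W\|_2^2\le M$. Then*

$$\mathbb E\,W(\xi)\le\sqrt{M\exp(\sigma m)/|\Xi|}.$$

*Proof:* If the samples come from $\theta_0$, then $W$ is independent of $\xi$, so $\mathbb E\,W(\xi)^2\le M/|\Xi|$. The likelihood ratio of $m$ samples has second moment at most $\exp(\sigma m)$. Change measure and apply the Cauchy–Schwarz inequality. $\square$

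### 6.2. The Threshold at $1-1/\mathrm e$

Fix $\delta$ as above and $\beta\in[0,1/2]$. Let $l\ge2r$ and $n\ge k^6$, and let $r$ be sufficiently large in terms of $\delta$ and $\beta$. Set

$$B=\Big\lfloor\frac l{2r}\Big\rfloor,\qquad t=\Big\lfloor\frac{\delta l}{2B}\Big\rfloor,\qquad s=\Big\lfloor\frac{\delta^2t}{2K^4}\Big\rfloor,\qquad q=\frac\delta K .$$

Then $B\ge l/(4r)$, $Bs=\Omega_\delta(l)$, and

$$\max\{r,N\}\le\frac l{2B}\le(1+\delta)N.\tag{4}$$

Choose a prime $Q$ between $\frac12\sqrt{n/k}$ and $\sqrt{n/k}$. It satisfies $Q\ge k^{5/2}/2$ and $Q\ge n^{1/3}$. Let $V=[2N]\times\mathbb F_Q$. Let $\mathcal C$ consist of the graphs over $[2N]$ of all polynomials over $\mathbb F_Q$ of degree at most $s$. These are $Q^{s+1}$ sets of size $2N$, and any two share at most $s$ points.

**Items.** For each *block* $b\in[B]$, *point* $(j,v)\in V$ and *color* $c\in[Q]$, there is an item $(b,j,v,c)$. There are also $Q$ disjoint *pools* of $rQ$ further items each. This uses at most $kQ^2\le n$ items. Any remaining items have no effect.

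**Hidden parameters.** Draw $C_b^*\in\mathcal C$ for each block $b$, and $c^*_{b,j}\in[Q]$ for each $b$ and $j\in[2N]$. All draws are uniform and independent. They determine the distribution $\theta$ below.

**Tasks.** A task first draws a uniform block $b$, and then independently draws:

- a family $\mathcal J\subseteq\mathcal C$ that contains $C^*_b$, and contains each other member independently with probability $q$;
- a set of *active* pairs $(j,c)$, where each pair is independently active with probability $1/2$ if $c=c^*_{b,j}$, and $(1-\beta)/2$ otherwise;
- a uniform pool $P$.

For $A\subseteq E$, let $X(A)$ be the set of points $(j,v)$ such that $(b,j,v,c)\in A$ for some active pair $(j,c)$.

**States.** Given a task, let $H$ be a uniform $r$-subset of $P$, encoded as an element of a cyclic group. We hide $H$ by additive secret sharing. Independently for each $C\in\mathcal J$, give the points of $C$ uniformly random *shares* in the group, subject to their sum being $H$. An item in the task's block displays all shares at its point. An item of $H$ displays $H$. All other items display a blank.

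To obtain one prior for all tasks, take an independent copy of this system for each of the finitely many possible tasks. The state of an item is the tuple of its displays, and each task uses only its own copy. This prior does not depend on the hidden parameters.

**Utility.** The task has utility

$$f(A,\phi)=\frac14\,g_{\mathcal J}(X(A))+\frac34\Big[1-\Big(1-\frac1r\Big)^{|A\cap(P\setminus H)|}\Big(1-\frac{|A\cap H|}r\Big)\Big].$$

**Lemma 9.** *Every task is monotone and adaptive submodular. For all values of the hidden parameters, $\mathrm{OPT}\ge1-\delta$.*

*Proof:* For fixed $H$, the bracket is a coverage function. The items of $H$ partition a probability space into $r$ equal parts, and the other pool items are independent events of probability $1/r$. The first term is also monotone and submodular, because $X(A)=\bigcup_{e\in A}X(\{e\})$. So $f(\cdot,\phi)$ is monotone and submodular.

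The marginal values of $f(\cdot,\phi)$ at $\mathrm{dom}(\psi)$ are the same for all $\phi\sim\psi$ in the support of the prior. Indeed, if $\mathrm{dom}(\psi)$ meets $H$, then $\psi$ reveals $H$. Otherwise every unselected pool item has marginal value $\frac3{4r}(1-1/r)^{|\mathrm{dom}(\psi)\cap P|}$, whether or not it lies in $H$. Given $\psi\subseteq\psi'$, we may thus compute both conditional marginal utilities under a single $\phi\sim\psi'$. This proves the first claim.

Now take the initial set $S^*=\{(b,j,v,c^*_{b,j}):b\in[B],\ (j,v)\in C_b^*\}$, which has size $2NB\le l$. Its states reveal $H$, and selecting $H$ makes the bracket equal to $1$. The set $X(S^*)\subseteq C_b^*$ has size distributed as $\mathrm{Bin}(2N,1/2)$. Lemma 7(b) gives $\mathbb Eg_{\mathcal J}(X(S^*))\ge1-N^{-1/2}-\delta\ge1-2\delta$. $\square$

**Lemma 10.** *Suppose $m\le qBs\ln Q$ and $20\beta^2m\le B\ln Q$. Averaged over the hidden parameters, every learner has expected utility at most $1-1/\mathrm e-\beta/22+8\delta$.*

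*Proof:* Let $S$ be the learner's initial set. Let $S_b$ be its part in block $b$, and let $Y_b\subseteq V$ be the set of points of $S_b$.

*Step 1: the initial set is rarely close to a good set.* Call the test task $(b,\mathcal J,P,\dots)$ *exceptional* if one of the following events occurs.

1. $|S_b|>L$. By Markov's inequality and (4), this has probability at most $l/(BL)\le2\delta$.
2. $S$ meets $P$. This has probability at most $l/Q\le\delta$.
3. $|S_b|\le L$, and $Y_b$ is close to a member of $\mathcal J\setminus\{C_b^*\}$. By Lemma 7 applied to $\mathcal C$, this has probability at most $Kq=\delta$.
4. $|S_b|\le L$, and $Y_b$ is close to $C_b^*$.

For the last event, fix $b$ and all hidden parameters except $\xi=C_b^*$. Let $\theta_0$ be the task distribution in which block $b$ includes every member of $\mathcal C$ in $\mathcal J$ with probability $q$. The likelihood ratio is $\mathbf 1[\xi\in\mathcal J]/q$ on block $b$ and $1$ elsewhere, so we may take $\sigma=1/(qB)$.

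Let $W$ indicate the members of $\mathcal C$ to which $Y_b$ is close, with $W=0$ if $|S_b|>L$. Lemma 8 bounds the probability of the last event by $\sqrt{KQ^s/Q^{s+1}}\le\delta$. The test task is therefore exceptional with probability at most $5\delta$.

*Step 2: the policy rarely finds $H$.* Fix the learned policy and a test task that is not exceptional. For each $C\in\mathcal J$, the policy can see at most $t/2+r<2N$ shares.

Consider the execution in which all pool items display a blank. Each newly seen share is uniform and independent of $H$ and of the earlier observations. The pool items selected in this execution are thus independent of $H$, and they meet $H$ with probability at most $r/Q\le\delta$. If they miss $H$, this execution coincides with the real one.

If the policy selects $h$ pool items and misses $H$, then by Lemma 7(a) its utility is at most

$$\frac14g_{\mathcal J}(X(S))+(r-h)\frac{1+2\delta}{4N}+\frac34\big(1-(1-1/r)^h\big).$$

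By (4) and $\delta\le1/30$, we have $(1+2\delta)/N\le3/(\mathrm er)$. Each increment of $1-(1-1/r)^h$ up to $h=r$ is at least $1/(\mathrm er)$. So the expression is largest at $h=r$. Since $X(S)\subseteq Y_b$, Lemma 7(c) applies. The overall expected utility is at most

$$6\delta+\frac34\Big(1-\frac1{\mathrm e}+\delta\Big)+\frac14\,\mathbb E\,\gamma(|X(S)|).\tag{5}$$

*Step 3: many selected items have the wrong color.* Let $Z$ count the items $(b,j,v,c)\in S$ with $c=c^*_{b,j}$. Fix $(b,j)$ and all hidden parameters except $\xi=c^*_{b,j}$. Let $\theta_0$ activate every color at $(b,j)$ with probability $(1-\beta)/2$. The likelihood ratio has second moment

$$1+\frac{\beta^2}{(1-\beta^2)B}\le1+\frac{2\beta^2}B .$$

Apply Lemma 8 with $W(c)$ equal to the number of items of $S$ with labels $b,j,c$, and with $M=l^2$. Summing over the at most $l$ pairs $(b,j)$ gives $\mathbb EZ\le l^2Q^{-9/20}\le l/2$. Hence

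$$\mathbb E|X(S)|\le\frac{(1-\beta)l+\beta\,\mathbb EZ}{2B}\le(1-\beta/2)(1+\delta)N .$$

The function $\gamma$ is concave and increasing. For large $N$, Jensen's inequality gives

$$\mathbb E\,\gamma(|X(S)|)\le1-\exp(-1+\beta/2)+5\delta\le1-\frac1{\mathrm e}-\frac\beta{2\mathrm e}+5\delta .$$

Substitute this into (5) and use $8\mathrm e<22$. $\square$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/100]$ there are $r_0$ and $c_\varepsilon>0$ such that, whenever $r\ge r_0$, $l\ge2r$ and $n\ge k^6$,*

$$m_{\rm mon}\Big(1-\frac1{\mathrm e},\ \varepsilon\Big)\ge c\,\frac{l\ln n}{r\varepsilon^2}\qquad\text{and}\qquad m_{\rm mon}\Big(1-\frac1{\mathrm e}+2\varepsilon,\ \varepsilon\Big)\ge c_\varepsilon\,l\ln n .$$

*Proof:* Take $\delta=1/\lceil10/\varepsilon\rceil$.

For the first bound, take $\beta=44\varepsilon$ and suppose $m\le B\ln Q/(20\beta^2)$. For large $r$ this implies $m\le qBs\ln Q$. By Lemma 10, the learner's average utility is at most $1-1/\mathrm e-1.2\varepsilon$. By Lemma 9, accuracy requires at least $1-1/\mathrm e-1.1\varepsilon$. So an accurate learner needs

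$$m>\frac{B\ln Q}{20\beta^2}\ge\frac{l\ln n}{240\,r\beta^2}.$$

For the second bound, take $\beta=0$ and suppose $m\le qBs\ln Q$. The learner's average utility is at most $1-1/\mathrm e+0.8\varepsilon$, while accuracy requires at least $1-1/\mathrm e+0.9\varepsilon$. Finally, $qBs\ln Q=\Omega_\varepsilon(l\ln n)$. $\square$

For $n\ge k^6$ we have $d=\Theta(l\ln n)$. The first bound thus matches Theorem 1 up to an absolute constant, and the second matches Remark 1 for fixed $\varepsilon$. The second bound also shows that Theorem 1 cannot follow from uniform convergence over initial sets, since uniform convergence would give a ratio close to $1$.

**Remark 2.** The threshold persists in the deterministic model of Adibi et al. (2020), up to a term $3r/l$. Take $B=1$ and $\beta=0$, discard the pools and states, and use the utility $g_{\mathcal J}(X(A))$. For large $l$ and $n\ge k^6$, the proof of Lemma 9 gives $\mathrm{OPT}\ge1-2\delta$. Each test-time item adds at most $(1+2\delta)/N\le3/l$. Steps 1 and 3 then bound every learner with $m\le qs\ln Q=\Theta_\delta(l\ln n)$ by $1-1/\mathrm e+3r/l+9\delta$.

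### 6.3. Small Ratios and the Threshold at $1/4$

Accepting a smaller constant ratio does not reduce the order $d/r$, as long as $l/r$ is large.

**Theorem 4.** *Fix $\alpha\in(0,1]$. If $k$ is sufficiently large, $l\ge10r/\alpha$ and $n\ge k^6$, then $m_{\rm mon}(\alpha,\alpha/2)=\Omega_\alpha(l\ln n/r)$.*

*Proof:* Let $\delta=\alpha/9$, $N=\lceil r/\delta\rceil\le l$, $B=\lfloor l/N\rfloor$ and $Q=\lfloor n/l\rfloor$. Form $B$ blocks, each consisting of $Q$ disjoint groups of $N$ items. Hide one uniformly random group in each block.

A task picks a uniform block. It activates the hidden group of that block, and each other group of the block independently with probability $\delta$. Its utility is the number of selected items in active groups, divided by $N$ and capped at $1$. The union of the hidden groups shows that $\mathrm{OPT}=1$.

Test-time items contribute at most $r/N\le\delta$. Initial items outside the hidden groups contribute at most $\delta l/(BN)\le2\delta$ in expectation. For the hidden groups, apply Lemma 8 in each block with $\sigma=1/(\delta B)$ and $M=l$, letting $W$ be the fraction of each group in the initial set. If $m\le\frac12\delta B\ln Q$, their contribution is at most $l^{1/2}Q^{-1/4}\le\delta$.

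The total is at most $4\delta<\alpha/2$. An accurate learner therefore needs $m>\frac12\delta B\ln Q=\Omega_\alpha(l\ln n/r)$. $\square$

For non-monotone tasks, personalization cannot undo a harmful item in the initial set. We exploit this with directed cut functions, a standard source of the constant $1/4$ (Feige et al. 2011).

**Theorem 5.** *Let $\varepsilon\in(0,1/10]$, $k\ge1/\varepsilon$ and $n\ge2k$. If $1/4+r/k+5\varepsilon\le\alpha\le1$, then $m_{\rm gen}(\alpha,\varepsilon)>\varepsilon^2k$.*

*Proof:* Let $h=\lceil\varepsilon k\rceil$. Fix a set $V$ of $k+h$ items, and hide a uniformly random $h$-subset $H\subseteq V$. A task draws $z$ uniformly from $H$ and has the deterministic utility

$$f^z(A)=\mathbf 1[z\notin A]\,\frac{|A\cap V|}{k+h}.$$

This is a directed cut function, so it is submodular. Selecting $V\setminus H$ gives $\mathrm{OPT}\ge1-2\varepsilon$. Accuracy thus requires expected utility at least $\alpha-3\varepsilon$.

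Suppose $m\le\varepsilon^2k$, and let $u=|S\cap V|/(k+h)$. The test item $z$ appeared in training with probability at most $m/h\le\varepsilon$. Otherwise, by symmetry, it is uniform among the items of $V$ that did not appear. It then avoids $S$ with probability at most $(1-u)/(1-\varepsilon^2)$.

The utility is zero if $z\in S$, and at most $u+r/k$ otherwise. Since $(1-u)(u+r/k)\le(1+r/k)^2/4$, the expected utility is at most

$$\varepsilon+\frac{(1+r/k)^2}{4(1-\varepsilon^2)}<\frac14+\frac rk+2\varepsilon\le\alpha-3\varepsilon.\qquad\square$$

**Corollary 1.** *Fix $\alpha\in(0,1]$ and a sufficiently small $\varepsilon>0$. If $r$ and $l/r$ are sufficiently large and $n\ge k^6$, then $m_{\rm mon}(\alpha,\varepsilon)$ and $m_{\rm gen}(\alpha,\varepsilon)$ obey Table 1, with constants depending only on $\alpha$ and $\varepsilon$.*

*Proof:* The upper bounds are Theorems 1 and 2 and Remark 1. The lower bounds are Theorems 3–5, together with $m_{\rm gen}\ge m_{\rm mon}$. $\square$

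## 7. Conclusion

Training tasks and test-time selections can be traded against each other. For monotone tasks in the regime of Theorem 3, ratio $1-1/\mathrm e$ with error $\varepsilon$ is attainable exactly when $m(k-l)$ is at least of order $l\log n/\varepsilon^2$. This gives a statistical rule for choosing $l$, a choice that Tang and Yuan (2020) leave to the decision-maker. For any larger ratio, the saving of a factor $k-l$ is lost.

For non-monotone tasks, we have not determined the number of tasks needed for ratios in $(1/\mathrm e,\,1-1/\mathrm e]$. Our matching bounds also assume that $k-l$ is large compared with $1/\varepsilon$ and that $n\ge k^6$. The exact dependence on $\varepsilon$ for small personalization budgets is not settled here.
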